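# Aggregate production planning with bounded inventory and backorders: linear time for moderate integer data, and T^{1+δ} time with constant workspace for real data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the T period production model with regular time, overtime, time varying linear costs, and bounds on inventory and backorders. Erenguc and Tufekci solved it in O(T²) time, and later methods take O(T log T) time and at least linear workspace. We give a deterministic procedure with two implementations. Fix 0 < δ < 1. The first takes O(T) time on a word RAM if the data are word size integers and the production capacities and unit holding and backordering costs are at most $2^{(\log T)^{1-\delta}}$. The second accepts arbitrary real data in read-only memory. It takes $O(T^{1+\delta})$ time with a constant number of working cells, or $O(T\log^7T)$ time with O(log T/log log T) cells.

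**Keywords:** Aggregate scheduling, linear time algorithm, time-space tradeoff

## Introduction

Bowman [3] formulated production planning with regular time and overtime as a transportation problem, and Posner and Szwarc [12] added backorders. Erenguc and Tufekci [5] allowed time varying costs and bounded both inventory and backorders. Their main theorem is that this model can be solved in O(T²) time.

To our knowledge, the best published bound for the full model is O(T log T). It follows from the algorithm of Booth and Tarjan [2] for series-parallel networks. Sedeño-Noda et al. [14] obtained this bound for lot sizing with limited storage, and Ahuja and Hochbaum [1] for capacitated lot sizing with backorders. Orlin and Vaidyanathan [9] solve convex cost flow problems in O(n log n) time on trees, and in O(sort(n) + nα(n)) time on lines with linear costs on node excesses. Kolmogorov, Pock and Rolínek [6] give an O(n log log n) algorithm for total variation on a chain, which by duality covers the model without backorders. All these methods use at least linear workspace.

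We improve the theorem of [5] in two directions.

1. **Time.** Suppose the data are word size integers, and U bounds the production capacities and the sum of the unit holding and backordering costs in each period. We solve the model in O(T) time if $\log U\le(\log T)^{1-\delta}$ for a fixed δ > 0, and in o(T log log T) time if $U=T^{o(1)}$. Demands, production costs, and the bounds on inventory and backorders may be of any size that fits in a word.
2. **Workspace.** For arbitrary real data and any integer 1 ≤ H ≤ log T/(2 log log T), we solve the model in $O(H^3T^{1+2/H})$ time with O(H) working cells. Munro and Raman [8] and Raman and Ramnath [13] proved tradeoffs of this type, also by recursion on blocks, for selecting the j-th smallest of T numbers. Selection is a special case of the model.

The curves we search are the subgradient graphs of the usual dynamic program (compare [2, 6]), but we never construct them in full. We guess the direction of each search step by a majority vote of later periods and check the guesses in batches. Errors are counted as in the halving algorithm of learning theory [7]. The packed trees of the first implementation follow the technique used for partial sums in [4, 10].

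## Problem statement

We use the notation of [5]. In period t the demand is $d_t$. Regular time and overtime production $r_t,o_t$ have unit costs $a_t,w_t$ and capacities $R_t,O_t$. Inventory $I_t$ and backorders $B_t$ have unit costs $h_t,b_t$ and bounds $S_t,\beta_t$. All unit costs are positive, $I_0=B_0=0$, and $S_T=\beta_T=0$.

$$
\begin{aligned}
\text{(P1)}\quad\text{Minimize}\quad&\sum_{t=1}^T(a_tr_t+w_to_t+h_tI_t+b_tB_t),\\
\text{subject to}\quad&I_t-B_t=I_{t-1}-B_{t-1}+r_t+o_t-d_t,\\
&0\le r_t\le R_t,\quad 0\le o_t\le O_t,\quad 0\le I_t\le S_t,\quad 0\le B_t\le\beta_t.
\end{aligned}
$$

We assume that (P1) is feasible and that T exceeds an absolute constant. Logarithms are binary.

In the *real model*, a cell holds a real number or an O(log T)-bit index, and real numbers are only added, subtracted and compared. The *word RAM* has words of at least log T bits and the usual instructions, including multiplication.

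We first replace the bounds on inventory and backorders by penalties. Take any $M\ge1+\sum_t(a_t+w_t+h_t+b_t)$ and put

$$g_t(x)=h_tx^++b_t(-x)^++M\operatorname{dist}(x,[-\beta_t,S_t]).$$

$$
\begin{aligned}
\text{(P2)}\quad\text{Minimize}\quad&\sum_{t=1}^T(a_tr_t+w_to_t+g_t(x_t)),\\
\text{subject to}\quad&x_0=0,\quad x_t=x_{t-1}+r_t+o_t-d_t,\quad 0\le r_t\le R_t,\quad 0\le o_t\le O_t.
\end{aligned}
$$

**Lemma 1.** *An optimal solution of (P2), with $I_t=x_t^+$ and $B_t=(-x_t)^+$, is optimal for (P1).*

**Proof.** Every feasible solution of (P1) gives a solution of (P2) with no penalty and no greater cost. It therefore suffices to show that an optimum of (P2) pays no penalty.

Regard $r_t,o_t$ as flows from node 0 to node t, and $x_t$ as a flow from t to t+1, where node T+1 is node 0. The difference between a penalty-free solution and the optimum decomposes into simple cycles that agree with it in sign. If the optimum pays a penalty on some arc, one of these cycles contains that arc. Push a small amount η around this cycle. The production bounds remain satisfied, no penalty increases, and one penalty falls by Mη. The other costs rise by less than Mη, a contradiction. □

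Next we express the optimality conditions as a process in the plane. A *state* is a pair (q, π). A *switch* e has a threshold $c_e$ and a weight $\omega_e>0$. It reads one specified coordinate of the state and adds an amount to the other coordinate. This amount is

- 0 if the coordinate read is below $c_e$ (the switch is *off*);
- $\omega_e$ if it is above $c_e$ (the switch is *on*);
- any number in $[0,\omega_e]$ if it equals $c_e$.

A *run* is a sequence of states obtained by applying a list of switches in order.

Let $D_t=\sum_{s\le t}d_s$ and $C_t=\sum_{s\le t}(b_s+M)$. Period t contributes the five switches of Table 1, in that order.

**Table 1**

| Reads | Threshold | Weight |
|---|---|---|
| π | $a_t+C_{t-1}$ | $R_t$ |
| π | $w_t+C_{t-1}$ | $O_t$ |
| q | $D_t-\beta_t$ | M |
| q | $D_t$ | $h_t+b_t$ |
| q | $D_t+S_t$ | M |

A switch of weight zero is replaced by a *dummy*, which reads q and has weight 1 and threshold $1+\sum_t(R_t+O_t)$. In a run starting from q = 0, a dummy is always off. Put $\theta=C_T$ and $P=\sum_t(2M+h_t+b_t)$, so that 0 < θ < P.

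(P3)  Find a run that starts on the segment $\Gamma_0=\{0\}\times[-P,P]$ and ends with π = θ.

**Lemma 2.** *Given a solution of (P3), let $r_t,o_t$ be the amounts added by the first two switches of period t. These amounts are optimal for (P2).*

**Proof.** Let $p_t+C_{t-1}$ be the value of π at the start of period t. Then $p_{T+1}=0$. The last three switches of period t read $q=D_t+x_t$, and their rules say that $p_{t+1}-p_t$ is a subgradient of $g_t$ at $x_t$.

Let Δ denote the change to any other solution of (P2). The rules of the first two switches give $a_t\Delta r_t\ge p_t\Delta r_t$ and $w_t\Delta o_t\ge p_t\Delta o_t$. Hence the cost changes by at least

$$\sum_t\big[p_t(\Delta x_t-\Delta x_{t-1})+(p_{t+1}-p_t)\Delta x_t\big]=p_{T+1}\Delta x_T-p_1\Delta x_0=0.\qquad\square$$

## A staircase representation of (P3)

Choose an integer H with 1 ≤ H ≤ log T/(2 log log T). Put

$$k=\lceil(5T)^{1/H}\rceil,\qquad n=k^H,\qquad f=1+\lfloor\log n\rfloor .$$

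Since $(5T)^{1/H}\ge\log^2T$, we have

$$5T\le n\le 5T(1+\log^{-2}T)^H\le10T,\qquad H^2\le fH\le k.\tag{1}$$

For the largest admissible H we have k = O(log²T). Append dummies until there are n switches, numbered 1, …, n.

To remove ties, replace $c_e$ by $c_e+e\varepsilon$ and θ by θ + (n+1)ε, for a sufficiently small ε > 0. We carry the coefficient of ε separately and compare lexicographically. The switch rules are preserved in the limit, so setting ε = 0 in the final run solves the original problem.

Let $\Gamma_e$ be the set of states reachable from $\Gamma_0$ after e switches. A *staircase* is a finite path of horizontal and vertical edges along which both coordinates are nondecreasing. Its points are ordered by q + π.

**Lemma 3.** *Each $\Gamma_e$ is a staircase. Passing through switch e preserves strict order, and each point of $\Gamma_e$ has a unique predecessor. Each vertex of $\Gamma_{e-1}$ has a unique successor, which is a vertex of $\Gamma_e$. There are either no other vertices, or exactly two consecutive ones $e^-<e^+$.*

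**Proof.** We show also, by induction, that the coefficients of ε in the vertices of $\Gamma_e$ lie in {0, …, e}. By the induction hypothesis, the threshold line of switch e contains no vertex of $\Gamma_{e-1}$. If the line misses $\Gamma_{e-1}$, the staircase is unchanged or translated.

Otherwise the line meets $\Gamma_{e-1}$ in one *crossing point*, interior to an edge. The part before this point is unchanged, and the part after it is translated by $\omega_e$ parallel to the line. The crossing point itself is stretched into an edge $[e^-,e^+]$ joining the two parts. The only new coefficient of ε is e. □

We identify a vertex with its successors. The vertex sets then form an increasing sequence $W_0\subseteq W_1\subseteq\dots\subseteq W_n$ of ordered sets. A vertex of $W_s$ determines, without ties, whether each switch e > s is on or off.

For y ≤ z in $W_s$, call a switch e > s *live for (y,z)* if it is off at y and on at z. Equivalently, $e^\pm$ exist and $y<e^-<e^+<z$. If y ≤ v ≤ z are in $W_s$, the switches live for (y,z) are the disjoint union of those live for (y,v) and those live for (v,z).

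The first vertex of $\Gamma_n$ has π ≤ 0, the last has π ≥ P, and no vertex has π = θ. Thus $\Gamma_n$ contains exactly one point ζ with π = θ, and its predecessors form the run we want. Call a vertex *truly low* if it precedes ζ and *truly high* otherwise. Call e *tight* if $e^-$ is truly low and $e^+$ is truly high.

**Remark 1.** By Lemma 3, the run ending at ζ meets the threshold of e exactly when e is tight. We can therefore trace it backward in constant time per switch, given the crossing points of the tight switches. At a tight switch the preceding state is the crossing point. At any other switch the coordinate read, which the switch does not change, tells us whether to subtract the weight.

## An algorithm for solving (P3)

Divide the switches recursively into k consecutive *blocks* of equal size. A block of height j has $k^j$ switches.

The procedure LOCATE receives a block V = {s+1, …, s′}, consecutive vertices y < z of $W_s$, and an *oracle* 𝒜. The oracle declares vertices of $W_{s'}$ low or high, with y counted as declared low and z as declared high. Its answers need not be true. We require only that every vertex declared low precede every vertex declared high.

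LOCATE returns two consecutive vertices of $W_{s'}$, the first declared low and the second declared high. Vertices passed to 𝒜 or returned are represented by their states at the end of V. The initial call has all n switches, the two ends of $\Gamma_0$, and the true oracle, which compares π with θ.

**The algorithm**

```
LOCATE(V, y, z, 𝒜)
  if V is a single switch e then
     if e is not live for (y,z) then return (y,z)
     compute the crossing point of e; ask 𝒜 about e⁻ and e⁺
     return the adjacent low/high pair among y, e⁻, e⁺, z
  let V₁, …, V_k be the sub-blocks of V
  for i = 1 to k do
     (y₀,z₀) ← (y,z);  F ← V_{i+1} ∪ … ∪ V_k
     repeat                                     (one attempt)
        Λ ← number of switches of F live for (y,z)
        if Λ = 0 then return LOCATE(V_i, y₀, z₀, RELAY)
        (y′,z′) ← (y,z); clear the checkpoints
        LOCATE(V_i, y₀, z₀, GUESS)              (this narrows (y′,z′))
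        ask 𝒜 about y′, z′ and the checkpoints
        (y,z) ← the adjacent low/high pair among y, z and these vertices
     until (y,z) = (y′,z′)
```

The two oracles answer a question about a vertex v as follows.

**RELAY** answers low if v ≤ y and high if v ≥ z. Otherwise it passes the question to 𝒜.

**GUESS** answers low if v ≤ y′ and high if v ≥ z′. Otherwise it compares the numbers of switches of F live for (y′,v) and for (v,z′).

- If the first number is not larger, it answers low, *discards* the interval (y′,v) with its live switches, and sets y′ ← v.
- Otherwise it answers high, discards (v,z′), and sets z′ ← v.

GUESS counts the switches discarded on each side during the attempt. When one of the two counts first exceeds Λ/2, it saves the two ends of the interval just discarded as *checkpoints*. This happens at most once per attempt.

An attempt that uses GUESS is *accepted* if it ends the repeat loop, and *rejected* otherwise.

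We first bound the work and then prove validity in Theorem 3. That proof does not use the time or space bounds.

**Lemma 4.** *A rejected attempt at least halves Λ. Hence a call has at most f rejected attempts.*

**Proof.** By symmetry, suppose the new pair lies between the old y and y′. If at most Λ/2 switches were discarded on the low side, we are done. Otherwise there are checkpoints u < u′ on that side, and the new pair is (y,u), (u,u′) or (u′,y′).

The first has at most Λ/2 live switches, by the choice of the checkpoints. The second was the smaller part in a comparison made by GUESS, so it too has at most Λ/2. The third has fewer than Λ/2, because (y,u′) has more.

Finally, Λ ≤ n never increases during a call, and rejection requires Λ ≥ 1. □

**Lemma 5.** *A call of height J gives rise to at most $3k^{J-j}$ calls of height j. A call of height j asks its oracle at most 2 + 8jk questions.*

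**Proof.** A call makes at most k + f attempts, and $(1+f/k)^H<3$ by (1). This proves the first claim.

A call of height 0 asks at most two questions. A higher call asks at most four for each attempt using GUESS, hence at most 8k for all these attempts. In addition it relays the questions of just one call of the next lower height. □

### The fast implementation

Take H as large as possible. A block of height 3 is a *page*. It contains $K=k^3=O(\log^6T)$ switches. Each switch carries a *mark*: on, off or live. We need four operations within a page.

(i) Change a mark.

(ii) Count the live marks in an interval.

(iii) Starting from a given state, pass through an interval, adding the weights of the switches marked on. Stop at the first switch marked live that reads a value above its threshold. Return that switch and the state before it, or the final state if there is no such switch.

(iv) Do the same, but add the weights of the switches marked on or live, and stop at the first live switch that reads a value below its threshold.

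For integer data, let U bound all $R_t$, $O_t$ and $h_t+b_t$, and put

$$\rho=2+\frac{\log T}{\log(U\log T)}.$$

**Lemma 6.** *After O(n) preprocessing, each operation takes O(λ) time. Here λ = log log T in the real model, and λ = log log T/log ρ on the word RAM with word size integer data.*

**Proof.** We treat (i)–(iii), since (iv) is symmetric. The *summary* of an interval consists of

- its number of live marks;
- the total displacement caused by its switches marked on;
- for each coordinate, the minimum over the live switches reading it of the threshold less the displacement accumulated before that switch (∞ if there is none).

Summaries of adjacent intervals combine in constant time. A summary and a starting state determine whether (iii) stops in the interval. Thus a binary tree of summaries supports each operation in O(log K) time. This proves the first bound.

On the word RAM, treat M as a sufficiently large symbol. Each number $\alpha M+\gamma+\eta\varepsilon$ is then an integer triple, and triples are compared lexicographically. Every component of a sum of weights from one page lies in [0,G], where G = KU.

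We shorten the thresholds as follows. Fix a page, a coordinate and one of the three components. Let X be the set of values of that component among the thresholds for that coordinate. For an integer x, let φ(x) be the number of integers that are at most x and lie within distance G+1 of X. Then 0 ≤ φ(x) ≤ K(2G+3).

Let c ∈ X. If |x−c| ≤ G+1, then φ(x) − φ(c) = x − c. Otherwise the two differences have the same sign, and both exceed G in absolute value. Consequently

$$\operatorname{sign}(x+\sigma-c)=\operatorname{sign}(\varphi(x)+\sigma-\varphi(c))\qquad(0\le\sigma\le G).$$

We may therefore apply φ componentwise to the thresholds and the starting state without changing where (iii) stops. The true state there is the true starting state plus the displacement.

To evaluate φ we use the following result of Pătraşcu and Thorup [11]. With ℓ-bit words, a set of $\ell^{O(1)}$ integers can be maintained deterministically in linear space, with constant time insertion, rank and selection. Our integers occupy O(1) words, and a constant multiple of the word length can be simulated with constant overhead. We thus sort X and tabulate φ on X in O(K) time. Any other value φ(x) follows in constant time from the neighbors of x in X.

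A summary or a shortened state now occupies O(log(U log T)) bits. If ρ is below a suitable constant, we keep the binary tree. Otherwise we use a tree of degree Θ(ρ), chosen so that the summaries of all children of a node, a state and two child indices fit in (log T)/2 bits. Each node stores its children's summaries in one word.

For any range of children, lookup tables give the combined summary, the first child in which (iii) stops, and the displacement before that child. The tables have $O(\sqrt T)$ entries, serve all pages, and are built in o(T) time. Each operation visits O(1) nodes on each of O(1 + log K/log ρ) = O(λ) levels. □

**Theorem 1.** *On a word RAM with word size integer data, (P1) can be solved deterministically in O(T log log T/log ρ) time. This is O(T) if $\log U\le(\log T)^{1-\delta}$ for a fixed 0 < δ < 1, and o(T log log T) if $U=T^{o(1)}$. In the real model the same implementation takes O(T log log T) time.*

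**Proof.** By Lemma 6 it suffices to prove the bound O(λn).

A set of switches is *marked for (y,z)* if those on at y are marked on, those off at z are marked off, and the rest are marked live. Each call receives its block marked for its input pair. At the start of an attempt, $V_i$ is marked for $(y_0,z_0)$ and F is marked for (y,z). GUESS keeps F marked for (y′,z′). The initial marks come from two runs.

*Answering a question.* Let y′ < v < z′. A switch of F marked on is on at v, and one marked off is off at v. We can therefore list the switches live for (y′,v) by applying (iii) page by page. After each stop we add the weight of the switch found and continue behind it. In the same way, (iv) lists the switches live for (v,z′). The first m entries of either list cost O(λ(1 + |V|/K + m)).

GUESS extends the two lists alternately until the shorter one is exhausted, and changes the marks of its members. The completed list also supplies the state of v at the end of V. Counting Λ, carrying y and z through a marked range, and carrying a relayed vertex through F each cost O(λ(1 + |V|/K)).

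*Rejection.* We undo the changes made to the marks of F during the attempt, and mark F for the new pair with two listings. This costs O(λ(1 + |V|/K + Λ)). We also mark $V_i$ afresh for $(y_0,z_0)$, at cost $O(\lambda|V_i|)$.

There are thus three kinds of cost, which we measure in units of λ.

(a) Each attempt, and each question from a sub-call, has a basic cost O(1 + |V|/K). By Lemma 5 and (1), the total is of order

$$\sum_{j=1}^Hk^{H-j}\cdot k\,\big(1+(j-1)k\big)\Big(1+\frac{k^j}{K}\Big)\le n\sum_{j\ge1}\frac{1+(j-1)k}{k^{j-1}}+\frac{nH^2k^2}{K}=O(n).$$

This also covers the calls of height 0 and the true oracle.

(b) Marking sub-blocks afresh costs the total size of the blocks of rejected sub-calls. By Lemmas 4 and 5 this is at most

$$\sum_{j=1}^H3k^{H-j}\,f\,k^{j-1}=3nfH/k\le3n.\tag{2}$$

(c) The remaining cost of an attempt is at most a constant times the decrease in Λ that it causes. For an accepted attempt, that decrease is the number of switches discarded. For a rejected attempt, the cost is O(Λ) and the decrease is at least Λ/2.

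For a call c, let L(c) be the number of switches of its block live for its input pair. Each of these is either lost through a decrease in Λ or handed to a sub-call that is not rejected. So the decreases within c sum to L(c) − ΣL(c′), where c′ ranges over the sub-calls of c that are not rejected. Sum this over all calls of positive height. Every positive term cancels, except those of the initial call and of rejected sub-calls. By (2), the sum is at most 4n.

We record every crossing point computed. By Theorem 3 these include the crossing points of all tight switches, and the final pair is the edge containing ζ. Remark 1 and Lemmas 1 and 2 then give an optimal plan in O(n) further steps. □

### The implementation with little workspace

**Theorem 2.** *Let the data be arbitrary real numbers in read-only memory, and let H be an integer with 1 ≤ H ≤ log T/(2 log log T). In the real model, an optimal plan for (P1) can be written to a write-only output, in period order, in deterministic time $O(H^3T^{1+2/H})$ with O(H) working cells. In particular:*

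*(a) for every fixed δ > 0, time $O(T^{1+\delta})$ is possible with O(1) cells;*

*(b) time $O(T\log^7T)$ is possible with O(log T/log log T) cells.*

**Proof.** We keep no marks. The number of switches of F live for a pair is the difference between the numbers that are on at its two vertices. Each of these numbers is found by one run through F. Thresholds are generated during a run from the sums $D_t$ and $C_t$, whose values at the ends of the current blocks we store.

An active call holds only a constant number of vertices, sums and counters, so O(H) cells suffice. In a call of height j, each attempt and each question from a sub-call costs $O(k^j)$. By Lemma 5, a call of height J takes time

$$O\Big(\sum_{j=1}^Jk^{J-j}\cdot k\cdot jk\cdot k^j\Big)=O(J^2k^{J+2}),\tag{3}$$

apart from the time spent in its own oracle.

We cannot store the crossing points, so we regenerate them. Let TRACE be LOCATE with two additions.

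- After an accepted or relayed sub-call of LOCATE on $V_i$ returns a pair (ŷ,ẑ), it calls TRACE on $V_i$ and $(y_0,z_0)$. The oracle of this call declares v low exactly when v ≤ ŷ.
- On a single switch e, if the pair to be returned is $(e^-,e^+)$, it reports e and its crossing point.

Start TRACE with the true oracle. By Theorem 3, every oracle supplied to TRACE gives true answers, and every tight switch is reached. So TRACE reports exactly the tight switches, in increasing order.

TRACE is called at most once per block, and its oracles take constant time. Summing (3) over all blocks gives $O(H^3k^2n)=O(H^3T^{1+2/H})$. The depth of the recursion is still O(H).

When a tight switch is reported, we know the state of the desired run just before it. By Remark 1 we trace backward to the state just after the previous tight switch, or to the start. Comparing that state with the previous crossing point gives the amount added by the previous tight switch. We then move forward over the same stretch and write out the plan. The last stretch is handled in the same way, starting from ζ. This takes O(n) time in all and O(1) cells.

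For (a) take H = ⌈2/δ⌉, and for (b) take H as large as possible. □

### Validity

Call an invocation *truthful* if all declarations of its oracle, including those on its input pair, are true.

**Theorem 3.** *Every call of LOCATE on V = {s+1, …, s′} returns consecutive vertices of $W_{s'}$, the first declared low and the second declared high. In a truthful call, the accepted and relayed sub-calls are truthful, and every tight switch of V is reached by a truthful call of height 0 in which it is live.*

**Proof.** We use induction on the height. For a single switch the first claim follows from Lemma 3. For a larger block, let $V_i=\{s_{i-1}+1,\dots,s_i\}$. We maintain two properties at the start of each attempt:

- $y_0$ and $z_0$ are consecutive in $W_{s_{i-1}}$;
- $y_0\le y<z\le z_0$, where $y,z\in W_{s_i}$ have been declared low and high by 𝒜.

They hold at the first attempt, and rejection preserves them. They imply that GUESS and RELAY are legitimate oracles for the sub-call. By induction the sub-call returns consecutive vertices ŷ < ẑ of $W_{s_i}$.

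With GUESS, every vertex declared low is at most y′, and every vertex declared high is at least z′. Hence ŷ ≤ y′ < z′ ≤ ẑ, which forces (y′,z′) = (ŷ,ẑ). Acceptance therefore establishes both properties for i+1.

With RELAY, we have ŷ < z and y < ẑ. Since ŷ and ẑ are consecutive, y ≤ ŷ < ẑ ≤ z, and so their declarations are those of 𝒜. As Λ = 0, no switch of F creates a vertex between them. They are thus consecutive in $W_{s'}$. This case is eventually reached, by Lemma 4 and because F is empty when i = k.

Now suppose the call is truthful. Then RELAY answers truly. In an accepted attempt y′ is truly low and z′ is truly high, so all answers of GUESS were true as well.

Finally, let e be tight, and let $y,z\in W_{e-1}$ be truly low and truly high. Then $y<e^+$ and $e^-<z$. No vertex of $W_{e-1}$ lies in $[e^-,e^+]$, so e is live for (y,z). Hence e cannot belong to F when Λ = 0. It therefore lies in the block of an accepted or relayed sub-call, and the last claim follows by induction. □

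## A numerical example

We illustrate one attempt on the four period instance of [5]. In every period $a_t=10$, $w_t=12$, $d_t=10$, $h_t=5$ and $b_t=1$. The other data are

R = (10, 3, 14, 8), O = (5, 1, 4, 2), S = (4, 3, 4, 0), β = (2, 4, 3, 0).

For illustration, let $V_1$ consist of the first two switches and F of the other eighteen. Table 2 lists the vertices of $\Gamma_2$, with ε suppressed.

**Table 2**

| Vertex | (0,−P) | (0,10) | (10,10) | (10,12) | (15,12) | (15,P) |
|---|---|---|---|---|---|---|
| Switches of F that are on | 0 | 0 | 1 | 2 | 16 | 16 |

Thus Λ = 16. GUESS declares (0,10), (10,10) and (10,12) low and (15,12) high, discarding two switches in all. The true oracle confirms the last two answers, so the attempt is accepted. It shows that period 1 uses all its regular time and has price 12.

An optimal plan is r = (10, 3, 14, 8), o = (2, 1, 0, 2), with net inventories (2, −4, 0, 0) and cost 424. The prices p = (12, 17, 12, 12) certify it as in Lemma 2.

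## Concluding remarks

We have shown that the model of [5] can be solved in linear time for integer data with moderate production capacities and carrying costs. For all real data it can be solved in $O(T^{1+\delta})$ time with a constant number of working cells. When the data are polynomially bounded integers, these cells amount to O(log T) bits. The two bounds come from different implementations and are not attained simultaneously. Further sources of production require only one more switch per source and period.

We have not obtained linear time for unrestricted capacities and costs. In the proof of Theorem 1, the only obstacle is the cost of the page operations. The results are asymptotic, and we report no computational experiments.
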